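\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\amax}{A_{\max}}
\newcommand{\gap}{\mathrm{Gap}}
\newcommand{\done}{\hfill\ensuremath{\blacksquare}}

\begin{document}

\title{A Short Proof of the CCE Guarantee for Adaptive Stage-Based V-Learning in Aggregative Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang, Mu and Chen state that adaptive stage-based V-learning finds an $\epsilon$-approximate coarse correlated equilibrium (CCE) of an aggregative Markov game in $O(S\amax T^5\iota/\epsilon^2)$ episodes, where $\iota$ is logarithmic. This paper gives a short, self-contained proof of that bound after two one-line corrections to the algorithm. The statement is false if either correction is omitted: the stages can stop growing, and the original loss estimator cannot reach the claimed confidence. The proof rests on the observation that the true value of the output policy, started from the index of a training episode, is determined before that episode is played. It needs no pessimistic value estimates, no induction on best-response values and no imported regret bound. It also gives an explicit constant and covers random initial states.
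\end{abstract}

\begin{IEEEkeywords}
aggregative Markov games, coarse correlated equilibrium, decentralized learning, V-learning, sample complexity
\end{IEEEkeywords}

\section{Introduction}

Agents that share an environment often have to learn from their own rewards alone, without a coordinator. Markov games \cite{shapley} are the usual model for this form of multi-agent reinforcement learning. Nash equilibria are PPAD-hard to compute \cite{dgp}, so much of the theory aims at coarse correlated equilibria (CCE).

V-learning \cite{bai} places an adversarial bandit at every state and learns a CCE with no dependence on the size of the joint action space \cite{jin,song,maobasar}. Mao, Yang, Zhang and Ba\c{s}ar \cite{mao} simplified both the method and its analysis by updating values in stages. Theirs is the simplest earlier proof we know. For aggregative Markov games (AMGs), Huang, Mu and Chen \cite{hmc} let the stage lengths respond to an aggregate signal and use Tsallis-INF \cite{zs} as the bandit. A later paper with Jia \cite{hmcj} replaces Tsallis-INF by a variant of Exp3-IX that uses richer feedback.

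The analyses in \cite{mao,hmc,hmcj} share one plan. They bound the bandit regret and convert it to realized rewards by a further concentration step. They then build an auxiliary pessimistic value sequence, prove upper and lower confidence bounds by two inductions, and sum the distance between the bounds. Pessimistic sequences also appear in \cite{jin,maobasar}. This raises the question:
\begin{center}
\textbf{Can the CCE guarantee be proved directly from the value of the output policy?}
\end{center}

We show that it can. The results are as follows.
\begin{itemize}
\item We prove the bound of \cite[Theorem 3.1]{hmc}, with the same bonus, logarithmic factor and output policy, for the algorithm with two corrected lines (Theorem~\ref{thm:main}). The bandit analysis is included in full. The only outside result used is Hoeffding's lemma.
\item We do not prove that theorem for the algorithm exactly as printed, because it is false. Two small examples show that neither correction can be dropped (Propositions~\ref{prop:stall} and~\ref{prop:tail}).
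\end{itemize}

\textbf{Paper Organization:} Section~\ref{sec:pre} fixes the model. Section~\ref{sec:main} gives the algorithm, the theorem and the key lemmas. Section~\ref{sec:counter} contains the counterexamples, and Section~\ref{sec:end} concludes. The proofs for Section~\ref{sec:main} are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:pre}

\noindent\textbf{Markov game.} There are $N$ agents and $T$ steps. In state $s\in\mathcal S^t$ at step $t$, each agent $i$ chooses $a_i\in\mathcal A_i^t(s)$ and earns $r_i^t(s,\bm a)\in[0,1]$. The next state has law $P^t(\cdot\mid s,\bm a)$. Let $S$ be the largest number of states at a step, $A_i$ the largest number of actions of agent $i$ at a state, and $\amax=\max_iA_i$. We assume $\amax\ge2$, since otherwise nobody can deviate.

\medskip\noindent\textbf{Aggregative Markov game.} In an AMG, the other agents affect $r_i^t$ only through an aggregate of their actions. The algorithm observes an aggregate signal $d$ after each step and uses it only to set stage lengths. As in the proof in \cite{hmc}, all agents have the same stages, which is the case when they apply the same rule to the same signal. Nothing else about the aggregative structure is needed.

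\medskip\noindent\textbf{Correlated policy and value function.} A correlated policy $\bm\pi$ may use the history and a shared random seed. Write $V_{1,i}^{\bm\pi}(s)$ for the expected total reward of agent $i$ from the initial state $s$. Write $V_{1,i}^{\star,\bm\pi_{-i}}(s)$ for the best value that $i$ can obtain, against the others' part of $\bm\pi$, with a history-dependent policy that does not see the seed.

\medskip\noindent\textbf{Coarse correlated equilibrium.} Put $\gap_i(s)=V_{1,i}^{\star,\bm\pi_{-i}}(s)-V_{1,i}^{\bm\pi}(s)$ and $x^+=\max\{x,0\}$.

\begin{definition}
(CCE). The policy $\bm\pi$ is an $\epsilon$-approximate CCE for the initial law $\rho$ if $\E_{s\sim\rho}[\gap_i(s)^+]\le\epsilon$ for every agent $i$.
\end{definition}

For a fixed initial state, the case proved in \cite{hmc}, this is the usual definition.

\medskip\noindent\textbf{Decentralized learning.} The agents play $K$ episodes, each starting from a fresh draw from $\rho$. They randomize independently, and each sees only the states, the signal, and its own actions and rewards. We denote by $s^{t,k}$ and $\bm a^{t,k}$ the state and joint action at step $t$ of episode $k$, and by $\pi_i^{t,k}$ the policy that agent $i$ uses there. For a failure probability $p\in(0,1]$, set
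\[
\iota=\log(2NS\amax KT/p).
\]

\section{Decentralized CCE Learning in AMGs}\label{sec:main}

\subsection{Proof Design Ideas}

We keep the principle of optimism, and the propagation of errors with a factor $1+1/T$ per step, from \cite{jinq,zzj,mao}. Three observations shorten the rest.

First, \textbf{the output policy only looks backward}. Its true value from index $k$ is a function of the episodes before $k$, so martingale concentration applies to that value directly. This removes the pessimistic sequence and its induction. Subtracting the true value of the policy being \emph{played} is standard in regret analysis \cite{jinq,liu}. The point here is that the same can be done for the \emph{output} policy, although it is assembled after training.

Second, \textbf{one concentration inequality per action gives optimism}. We bound the realized loss of the bandit on every sample path, so no conversion from expected to realized loss is needed. The resulting Bellman inequality telescopes along the trajectory of any deviating agent.

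Third, \textbf{errors can be charged to visits}. The $w$-th visit to a state costs $O(1/\sqrt w)$, even in the first stage. There is then no separate burn-in term and no sum over adaptively chosen stages.

\subsection{Algorithm Description}

The visits to each pair $(t,s)$ are split into consecutive \emph{stages}, and we identify a stage with its set of episodes. Algorithm~\ref{alg:learn} is the algorithm of \cite{hmc} in compact notation, with two changes.
\begin{itemize}
\item[(C1)] The loss estimate has denominator $\pi(a)+\gamma$ in place of $\pi(a)$. This is Neu's implicit exploration \cite{neu}.
\item[(C2)] A stage is at least one visit longer than the previous one. The original rule lacks the maximum with $n+1$. This correction already appears in \cite{hmcj}.
\end{itemize}

\begin{algorithm}[htbp]
\caption{Adaptive Stage-Based V-Learning, Corrected (Agent $i$)}\label{alg:learn}
\begin{algorithmic}[1]
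\STATE Set $U_{T+1}\equiv0$ and $U_t(s)\gets T-t+1$. Each pair $(t,s)$ has its own stage length $n\gets T$, counter $m\gets0$, loss vector $L\gets0$ and uniform policy $\pi$.
\FOR{each visit to a pair $(t,s)$ during the $K$ episodes}
\STATE Play $a\sim\pi$ and observe $r$, $s'$ and $d$. Record $d$ and $y=r+U_{t+1}(s')$, and set $m\gets m+1$.
\STATE $L(a)\gets L(a)+\ell/(\pi(a)+\gamma)$, where $\ell=(T-t+1-y)/T$ and $\gamma=\sqrt{\iota/(A_in)}$. \hfill(C1)
\STATE $\pi(a')\gets m/(L(a')-x)^2$ for all $a'$, where $x<\min L$ is the unique number for which these sum to $1$.
\IF{$m=n$}
\STATE $U_t(s)\gets\min\{T-t+1,\ \bar y+b_n\}$, where $\bar y$ is the stage mean of $y$ and $b_n=4T\sqrt{A_i\iota/n}$.
\STATE Compute $\lambda$ from the signals of the stage, and set $n\gets\max\{n+1,\lfloor\lambda(1+1/T)n\rfloor\}$. \hfill(C2)
\STATE Reset $m$, $L$, $\pi$ and the records.
\ENDIF
\ENDFOR
\end{algorithmic}
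\end{algorithm}

In \cite{hmc}, $\lambda=\lambda_{\min}+(1-\lambda_{\min})\min\{v/v_{\max},1\}$. Here $v$ is the coefficient of variation or the mean absolute deviation of the signals, $v_{\max}>0$ is a threshold, and $\lambda_{\min}\in(\frac T{T+1},1]$. A stage with one visit has $\lambda=1$. We use only that $\lambda\in[\lambda_{\min},1]$. Define the growth parameter
\[
c=(T+1)\lambda_{\min}-T\in(0,1],\qquad\text{so that}\qquad\lambda_{\min}(1+1/T)=1+c/T.
\]
The proof in \cite{hmc} treats this parameter as a constant, and \cite{hmcj} requires $c\ge1/2$. We keep it explicit.

Let $B_t^k(s)$ be the last stage of $(t,s)$ completed before episode $k$, or $\emptyset$ if there is none. The output $\bar{\bm\pi}$ is the certified policy of \cite{bai,mao,hmc}, given in Algorithm~\ref{alg:out}. The empty case is left unspecified in \cite{hmc}, and we play uniformly there.

\begin{algorithm}[htbp]
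\caption{The Output Policy $\bar{\bm\pi}$}\label{alg:out}
\begin{algorithmic}[1]
\STATE Draw an index $k$ uniformly from $\{1,\dots,K\}$. All index draws use the shared seed.
\FOR{$t=1,\dots,T$}
\STATE Observe $s$. If $B_t^k(s)=\emptyset$, keep $k$ and let every agent play uniformly.
\STATE Otherwise replace $k$ by a uniform element of $B_t^k(s)$, and let each agent $i$ draw from $\pi_i^{t,k}(\cdot\mid s)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

\begin{theorem}\label{thm:main}
(Sample complexity of learning CCE). Let $p\in(0,1]$, and let all agents run Algorithm~\ref{alg:learn} for $K$ episodes. With probability at least $1-p$, the output policy satisfies
\[
\E_{s\sim\rho}\big[\gap_i(s)^+\big]\le42\sqrt{\frac{SA_iT^5\iota}{cK}}\qquad\text{for every agent }i.
\]
In particular, it is an $\epsilon$-approximate CCE whenever $K\ge42^2\,S\amax T^5\iota/(c\,\epsilon^2)$.
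\end{theorem}

Fix an agent $i$ and write $A=A_i$. The proof compares two functions, both with values in $[0,T-t+1]$ and both zero at $t=T+1$:
\begin{itemize}
\item $U_t^k(s)$ is the agent's estimate at the start of episode $k$.
\item $V_t^k(s)$ is the agent's true expected reward from step $t$ onward when Algorithm~\ref{alg:out} enters that step in state $s$ with index $k$.
\end{itemize}
Started from index $k$, Algorithm~\ref{alg:out} consults only episodes before $k$. Hence \emph{both $U_t^k$ and $V_t^k$ are determined before episode $k$ begins}.

For an episode $j$ and a function $F$ on $\mathcal S^{t+1}$, define the observed target
\[
Y_t^j(F)=r_i^t(s^{t,j},\bm a^{t,j})+F(s^{t+1,j}).
\]
Let $Q_t^j(F)$ be the expectation of $r_i^t(s^{t,j},\bm a)+F(s')$ when all agents draw from their policies $\pi^{t,j}$ at $s^{t,j}$ and $s'\sim P^t(\cdot\mid s^{t,j},\bm a)$. Let $Q_t^j(F,a)$ be the same expectation with the action of agent $i$ fixed to $a$. If $B=B_t^k(s)$ has $n\ge1$ elements, the two algorithms give
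\begin{equation}\label{eq:def}
U_t^k(s)=\min\Big\{T-t+1,\ \avg_{j\in B}Y_t^j(U_{t+1}^j)+b_n\Big\},\qquad
V_t^k(s)=\avg_{j\in B}Q_t^j(V_{t+1}^j),
\end{equation}
where $\avg$ is the arithmetic mean. Finally, put $\delta_t^k=(U_t^k-V_t^k)^+(s^{t,k})$.

\medskip\noindent\textit{Proof sketch:}

\textit{Step 1 (Stage estimates).} In every stage, the bonus covers the regret of the bandit and the sampling error of $V$.

\textit{Step 2 (Deviations).} Under any deviation, the collected reward plus $U$ is a supermartingale. So the gap is at most the average of $U_1^k-V_1^k$.

\textit{Step 3 (Accumulated error).} Subtracting the two formulas in \eqref{eq:def} gives a recursion for $\sum_k\delta_t^k$, which we unroll.

\medskip\noindent\textit{Key Lemmas:} There is one lemma for each step. Only the first involves the randomness of training.

\begin{lemma}[Stage estimates]\label{lem:stage}
With probability at least $1-p$, the following hold for every agent. For every completed stage $B$ of a pair $(t,s)$, with $n=|B|$, and every $a\in\mathcal A_i^t(s)$,
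\begin{align}
\avg_{j\in B}Q_t^j(U_{t+1}^j,a)&\le\avg_{j\in B}Y_t^j(U_{t+1}^j)+b_n,\label{eq:U}\\
\avg_{j\in B}Y_t^j(V_{t+1}^j)&\le\avg_{j\in B}Q_t^j(V_{t+1}^j)+b_n/4.\label{eq:V}
\end{align}
Moreover,
\begin{equation}\label{eq:init}
\sum_{k=1}^K\E_{s\sim\rho}\big[(U_1^k-V_1^k)^+(s)\big]\le\sum_{k=1}^K\delta_1^k+T\sqrt{K\iota/2}.
\end{equation}
\end{lemma}

\begin{lemma}[Deviations]\label{lem:dev}
If \eqref{eq:U} holds for all completed stages, then $V_{1,i}^{\star,\bar{\bm\pi}_{-i}}(s)\le\frac1K\sum_kU_1^k(s)$ for every $s\in\mathcal S^1$.
\end{lemma}

\begin{lemma}[Accumulated error]\label{lem:sum}
If \eqref{eq:V} holds for all completed stages, then $\sum_k\delta_1^k\le24(e-1)\sqrt{SAT^5K\iota/c}$.
\end{lemma}

\section{Counterexamples}\label{sec:counter}

Both examples use the same AMG. There are two agents and one state per step, and the aggregate signal is identically $1$. Agent 2 has a single action. Agent 1 has actions $g$ and $h$, with rewards $1/2$ and $0$. Its gap is therefore half the expected number of times that the output policy plays $h$.

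The proof in \cite{hmc} asserts that the stages grow almost geometrically. The floor can prevent any growth.

\begin{proposition}\label{prop:stall}
Take $T=2$ and any $\lambda_{\min}\in(2/3,1)$. Without (C2), and with or without (C1), the gap is at least $1/4$ for every $K$ and every run.
\end{proposition}

\emph{Proof:} The signal is constant, so $\lambda=\lambda_{\min}$. Since $\lfloor3\lambda_{\min}\rfloor=2$, every stage has two visits. The policy at the first of them is uniform. So at each of the two steps, the output plays $h$ with probability at least $1/4$. \done

\medskip
The proof in \cite{hmc} also applies the regret bound of \cite{zs} to each sample path, although that bound holds only in expectation. Heavy regret tails are a known feature of bandit algorithms with logarithmic regret \cite{fan}, and polynomial lower bounds on the error probability of Tsallis-INF are proved in \cite{zhan}. The following elementary estimate is enough for our purpose.

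\begin{proposition}\label{prop:tail}
Take $T=1$ and $\lambda_{\min}=1$. There is an absolute constant $C$ such that without (C1), and with or without (C2), the gap exceeds $1/16$ with probability at least $\exp(-C\log^2K)$ for every $K\ge3$.
\end{proposition}

\emph{Proof:} The stage lengths are $1,2,4,\dots$, and the losses of $g$ and $h$ are $1/2$ and $1$. Let $n$ be the power of two with $4n-1\le K<8n-1$. The stage of length $2n$ is complete and contains more than a quarter of the episodes. From each of its indices, the output moves to the stage of length $n$. It therefore suffices that $\pi(h)\ge1/2$ throughout the stage of length $n$.

Let $L_m$ and $x_m$ be the values after $m$ visits of that stage, and $\pi_{m+1}$ the next policy. Consider the event that $g$ is drawn at every visit until $L(g)\ge2n$ or the stage ends. During these draws $L_m(h)=0$, so $\pi_{m+1}(h)=m/x_m^2\ge1/2$ and $-\sqrt{2m}\le x_m<0$. Each draw adds at least $1$ to $L(g)$, so $L_m(g)\ge m$. The next draw then adds
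\[
\frac1{2\pi_{m+1}(g)}=\frac{(L_m(g)-x_m)^2}{2m}\ge\frac{L_m(g)}2.
\]
Thus $L_m(g)\ge(3/2)^{m-1}$, and $O(\log K)$ draws suffice. While $L_m(g)<2n$, each draw has probability at least $(2n+\sqrt{2n})^{-2}\ge(4n)^{-2}$. So the event has probability at least $\exp(-C\log^2K)$.

On this event, $L(h)\le L(g)$ persists for the rest of the stage. Indeed, while it holds we have $\pi(h)\ge1/2$, so $L(h)$ grows by at most $2$ per visit and stays at most $2n\le L(g)$. Hence $\pi(h)\ge1/2$ at all $n$ visits. \done

\medskip
For $K\le2$ the output in this example is uniform and has gap $1/4$. Reaching $\epsilon=1/16$ with failure probability $p<1$ therefore requires $K\ge\exp\big(\sqrt{\log(1/p)/C}\big)$. As $p\to0$, this exceeds every power of $\log(1/p)$, whereas \cite[Theorem 3.1]{hmc} would give $K=O(\log(1/p))$.

\section{Conclusion}\label{sec:end}

With two corrected lines, adaptive stage-based V-learning attains the sample complexity stated in \cite{hmc}. The proof compares the optimistic estimate with the true value of the output policy, and it applies to any Markov game in which the agents share their stages. Lemmas~\ref{lem:dev} and~\ref{lem:sum} do not depend on the bandit routine. Up to the constant in the bonus, they also replace the corresponding parts of the CCE analysis in \cite{mao}.

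Proposition~\ref{prop:tail} rules out the claimed dependence on $p$ for the original estimator. We leave open what that estimator achieves at a fixed confidence level once (C2) is in place.

\begin{thebibliography}{99}
\bibitem{shapley} L. S. Shapley, ``Stochastic games,'' \emph{Proc. Natl. Acad. Sci.}, vol. 39, pp. 1095--1100, 1953.
\bibitem{dgp} C. Daskalakis, P. W. Goldberg, and C. H. Papadimitriou, ``The complexity of computing a Nash equilibrium,'' \emph{SIAM J. Comput.}, vol. 39, pp. 195--259, 2009.
\bibitem{bai} Y. Bai, C. Jin, and T. Yu, ``Near-optimal reinforcement learning with self-play,'' in \emph{NeurIPS}, 2020.
\bibitem{jin} C. Jin, Q. Liu, Y. Wang, and T. Yu, ``V-learning---A simple, efficient, decentralized algorithm for multiagent RL,'' arXiv:2110.14555, 2021.
\bibitem{song} Z. Song, S. Mei, and Y. Bai, ``When can we learn general-sum Markov games with a large number of players sample-efficiently?'' arXiv:2110.04184, 2021.
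\bibitem{maobasar} W. Mao and T. Ba\c{s}ar, ``Provably efficient reinforcement learning in decentralized general-sum Markov games,'' arXiv:2110.05682, 2021.
\bibitem{mao} W. Mao, L. F. Yang, K. Zhang, and T. Ba\c{s}ar, ``On improving model-free algorithms for decentralized multi-agent reinforcement learning,'' in \emph{ICML}, 2022.
\bibitem{hmc} S. Huang, Y. Mu, and G. Chen, ``Decentralized MARL for coarse correlated equilibrium in aggregative Markov games,'' arXiv:2603.27575, 2026.
\bibitem{zs} J. Zimmert and Y. Seldin, ``Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits,'' \emph{J. Mach. Learn. Res.}, vol. 22, no. 28, 2021.
\bibitem{hmcj} S. Huang, Y. Mu, G. Chen, and Q. Jia, ``Exploiting aggregate feedback for decentralized equilibrium learning in Markov games,'' arXiv:2611.22762, 2026.
\bibitem{jinq} C. Jin, Z. Allen-Zhu, S. Bubeck, and M. I. Jordan, ``Is Q-learning provably efficient?'' in \emph{NeurIPS}, 2018.
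\bibitem{zzj} Z. Zhang, Y. Zhou, and X. Ji, ``Almost optimal model-free reinforcement learning via reference-advantage decomposition,'' in \emph{NeurIPS}, 2020.
\bibitem{liu} J. Liu, H. Luo, Z. Zhang, and L. J. Ratliff, ``Online learning for uninformed Markov games: Empirical Nash-value regret and non-stationarity adaptation,'' arXiv:2602.07205, 2026.
\bibitem{neu} G. Neu, ``Explore no more: Improved high-probability regret bounds for non-stochastic bandits,'' in \emph{NeurIPS}, 2015.
\bibitem{fan} L. Fan and P. W. Glynn, ``The fragility of optimized bandit algorithms,'' arXiv:2109.13595, 2021.
\bibitem{zhan} J. Zhan, Y. Han, and Z. Zhang, ``Does 1/2-Tsallis-INF also work well for best-arm identification?'' arXiv:2608.15365, 2026.
\bibitem{ab} J.-Y. Audibert and S. Bubeck, ``Minimax policies for adversarial and stochastic bandits,'' in \emph{COLT}, 2009.
\bibitem{alt} J. Abernethy, C. Lee, and A. Tewari, ``Fighting bandits with a new kind of smoothness,'' in \emph{NeurIPS}, 2015.
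\bibitem{luo} H. Luo, Lecture 13, lecture notes on online learning, University of Southern California, 2017.
\bibitem{nm} Q. Nguyen and N. A. Mehta, ``Near-optimal per-action regret bounds for sleeping bandits,'' arXiv:2403.01315, 2024.
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, pp. 13--30, 1963.
\end{thebibliography}

\appendices
\section{Proofs for Section~\ref{sec:main}}\label{app}

We begin with a deterministic inequality for the bandit. It is a version of the potential argument of \cite{ab,alt}. High-probability bounds for Tsallis entropy with implicit exploration are known \cite{luo,nm}. We give a direct proof that fits the learning rate and the bonus of \cite{hmc}.

\begin{lemma}\label{lem:path}
Consider a completed stage with losses $\ell_1,\dots,\ell_n\in[0,1]$ and final loss vector $L_n$. Put $Z=\sum_aL_n(a)$. For every action $a$,
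\[
\sum_{m=1}^n\ell_m\le L_n(a)+\gamma Z+\sqrt{Z(1+\log n)}+2\sqrt{An}+3\sqrt A.
\]
\end{lemma}

\emph{Proof:} Let $L_m$ and $x_m$ be the values after $m\ge1$ visits, so that the next policy is $\pi_{m+1}(a)=m/(L_m(a)-x_m)^2$. The function
\[
\phi_m(x)=x-\sum_a\frac m{L_m(a)-x},\qquad x<\min L_m,
\]
is concave. Its derivative vanishes at $x_m$, which is therefore its maximizer.

Suppose that visit $m+1$ draws an action of probability $q$. That action's entry of $L$ increases by $z_{m+1}=z=\ell_{m+1}/(q+\gamma)$, and before the increase it exceeded $x_m$ by $D=\sqrt{m/q}$. Hence
\begin{align*}
\phi_{m+1}(x_{m+1})-\phi_m(x_m)&\ge\phi_{m+1}(x_m)-\phi_m(x_m)
=m\Big(\frac1D-\frac1{D+z}\Big)-\sum_a\frac1{L_{m+1}(a)-x_m}\\
&\ge\frac{mz}{D^2}-\frac{mz^2}{D^3}-\sum_a\sqrt{\frac{\pi_{m+1}(a)}m}
\ \ge\ \ell_{m+1}-\gamma z-\sqrt{\frac zm}-\sqrt{\frac Am}.
\end{align*}
The last step uses $mz/D^2=qz=\ell_{m+1}-\gamma z\le1$ and $mz^2/D^3=(qz)^{3/2}\sqrt{z/m}$.

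Sum over $1\le m<n$. We have $\sum_mz_{m+1}\le Z$, and Cauchy--Schwarz gives $\sum_m\sqrt{z_{m+1}/m}\le\sqrt{Z(1+\log n)}$. Also $\sum_m\sqrt{A/m}\le2\sqrt{An}$. To finish, use $\phi_n(x_n)\le x_n<L_n(a)$, $\phi_1(x_1)\ge\phi_1(-\sqrt A)\ge-2\sqrt A$ and $\ell_1\le1\le\sqrt A$. \done

\medskip
\emph{Proof of Lemma~\ref{lem:stage}:} We use one tail bound. If $X_1,\dots,X_K$ are adapted and each $e^{X_j}$ has conditional mean at most $1$, then Markov's inequality gives
\begin{equation}\label{eq:tail}
\Pr\Big(\sum_jX_j>\iota\Big)\le e^{-\iota}.
\end{equation}
Label each stage by its step $t$ and the episode of its first visit. There are at most $KT$ labels. For a fixed label, set $X_j=0$ for episodes outside the stage, and condition on the history up to the observation of $s^{t,j}$. This history determines whether $j$ is in the stage. If it is, the history also determines the planned length $n$, the policies $\pi^{t,j}$, and the functions $U_{t+1}^j$ and $V_{t+1}^j$.

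\textbf{Step 1: Sampling error.} Hoeffding's lemma \cite{hoeffding} states that a centered variable $\xi$ confined to an interval of length $T$ satisfies $\E e^{\theta\xi}\le e^{\theta^2T^2/8}$. Apply \eqref{eq:tail} to $X_j=\theta\xi_j-\theta^2T^2/8$, with
\[
\xi_j=Y_t^j(V_{t+1}^j)-Q_t^j(V_{t+1}^j),\qquad\theta=\sqrt{8\iota/n}\,/\,T.
\]
Outside an event of probability $e^{-\iota}$, we get $\sum_{j\in B}\xi_j\le T\sqrt{n\iota/2}\le nb_n/4$, which is \eqref{eq:V}. The same bound for the $K$ centered variables $\E_{s\sim\rho}[(U_1^k-V_1^k)^+(s)]-\delta_1^k$ gives \eqref{eq:init}.

\textbf{Step 2: Loss estimates.} This step is Neu's argument \cite{neu}. Fix an action $a$ and let $q=\pi_i^{t,j}(a\mid s)$. Let $\ell\in[0,1]$ be the loss in episode $j$, and let $\hat\ell^j$ be the increase of $L(a)$. Given that $a$ is drawn, $\ell$ has conditional mean
\[
\mu^j(a)=\big(T-t+1-Q_t^j(U_{t+1}^j,a)\big)/T.
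\]
If $a$ is drawn, then with $u=2\gamma\ell/q$ we have $2\gamma\hat\ell^j\le u/(1+u/2)\le\log(1+u)$. Otherwise $\hat\ell^j=0$. So $e^{2\gamma\hat\ell^j}$ has conditional mean at most $1+2\gamma\mu^j(a)\le e^{2\gamma\mu^j(a)}$.

Put $R=\sqrt{An\iota}$, so that $R=\iota/\gamma=\gamma An$. Applying \eqref{eq:tail} to $X_j=2\gamma(\hat\ell^j-\mu^j(a))$ gives, outside an event of probability $e^{-\iota}$,
\begin{equation}\label{eq:ix}
L_n(a)\le\sum_{j\in B}\mu^j(a)+R/2.
\end{equation}
Over all agents, labels and actions, Steps 1 and 2 exclude at most $N(KT(\amax+1)+1)\le2N\amax KT$ events. Their total probability is at most $p$.

\textbf{Step 3: Regret.} It remains to deduce \eqref{eq:U} from \eqref{eq:ix}. If $n\le4R$, then $b_n=4TR/n\ge T$ and \eqref{eq:U} is trivial. Otherwise $n>16A\iota>16$. Since $\iota\ge\log(4K)\ge\log(4n)$, we have $\iota\ge4$ and $\iota\ge1+\log n$. Summing \eqref{eq:ix} over the actions gives $Z\le A(n+R/2)\le\frac98An$. Lemma~\ref{lem:path} and \eqref{eq:ix} now yield, term by term,
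\[
\sum_{m=1}^n\ell_m-\sum_{j\in B}\mu^j(a)\le\Big(\frac12+\frac98+\frac98+1+\frac14\Big)R=4R.
\]
Multiplying by $T/n$ gives \eqref{eq:U}. \done

\medskip
\emph{Proof of Lemma~\ref{lem:dev}:} Fix the training data. Let agent $i$ deviate arbitrarily while the others follow Algorithm~\ref{alg:out}. Let $k_0$ be the initial index and $k_t$ the index after step $t$. Condition on the play up to the state $s^t$, on $k_0,\dots,k_{t-1}$, and on the deviator's action $a$ at step $t$. We claim that
\[
\E\big[r_i^t+U_{t+1}^{k_t}(s^{t+1})\ \big|\ \cdot\ \big]\le U_t^{k_{t-1}}(s^t).
\]
The left side is at most $T-t+1$, which settles the case where $B=B_t^{k_{t-1}}(s^t)$ is empty. Otherwise $k_t$ is still uniform on $B$, because the deviator does not see the seed. The left side then equals $\avg_{j\in B}Q_t^j(U_{t+1}^j,a)$, and the claim follows from \eqref{eq:U} and \eqref{eq:def}.

Take expectations and sum over $t$. The deviator's value is at most $\E\,U_1^{k_0}(s)=\frac1K\sum_kU_1^k(s)$. \done

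\medskip
\emph{Proof of Lemma~\ref{lem:sum}:} The stage lengths $n_1=T,n_2,\dots$ of any pair $(t,s)$ satisfy
\begin{equation}\label{eq:growth}
\frac{c\,n_u}{2T}\le\max\Big\{1,\Big\lfloor\frac{c\,n_u}T\Big\rfloor\Big\}\le n_{u+1}-n_u\le\frac{n_u}T.
\end{equation}
Let episode $k$ be the $w_k$-th visit to $(t,s^{t,k})$, counted from the start of training. Write $B=B_t^k(s^{t,k})$ and $G=\sqrt{T^3A\iota/c}$. We claim that
\begin{equation}\label{eq:rec}
\delta_t^k\le\avg_{j\in B}\delta_{t+1}^j+\frac{12G}{\sqrt{w_k}},
\end{equation}
where an empty average is $0$.

In the first stage $w_k\le T$, so $\delta_t^k\le T\le G/\sqrt{w_k}$. If $k$ lies in stage $u+1$, then \eqref{eq:def} and \eqref{eq:V} give
\[
(U_t^k-V_t^k)(s^{t,k})\le\avg_{j\in B}\big[Y_t^j(U_{t+1}^j)-Y_t^j(V_{t+1}^j)\big]+\tfrac54b_{n_u}
\le\avg_{j\in B}\delta_{t+1}^j+5T\sqrt{A\iota/n_u},
\]
because the observed rewards cancel. Telescoping the lower bound in \eqref{eq:growth} gives $n_1+\dots+n_{u-1}\le2Tn_u/c$. Thus $w_k\le2Tn_u/c+n_u+n_{u+1}\le5Tn_u/c$. Since $5\sqrt5<12$, this proves \eqref{eq:rec}.

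Now sum \eqref{eq:rec} over $k$. An episode $j$ in stage $u$ is used only by the episodes of the next stage of the same pair, each with weight $1/n_u$. Its total weight is at most $n_{u+1}/n_u\le1+1/T$. Also, if $(t,s)$ is visited $K_s$ times in all, then $\sum_kw_k^{-1/2}\le\sum_s2\sqrt{K_s}\le2\sqrt{SK}$. Therefore
\[
\sum_k\delta_t^k\le\Big(1+\frac1T\Big)\sum_k\delta_{t+1}^k+24G\sqrt{SK}.
\]
The lemma follows from $\delta_{T+1}^k=0$ and $\sum_{t=0}^{T-1}(1+1/T)^t\le(e-1)T$. \done

\medskip
\emph{Proof of Theorem~\ref{thm:main}:} Work on the event of Lemma~\ref{lem:stage}. By definition, $V_{1,i}^{\bar{\bm\pi}}(s)=\frac1K\sum_kV_1^k(s)$. Lemma~\ref{lem:dev} therefore gives $\gap_i(s)^+\le\frac1K\sum_k(U_1^k-V_1^k)^+(s)$. Averaging over $\rho$ and using \eqref{eq:init} and Lemma~\ref{lem:sum}, we obtain
\[
\E_{s\sim\rho}\big[\gap_i(s)^+\big]\le24(e-1)\sqrt{\frac{SAT^5\iota}{cK}}+T\sqrt{\frac{\iota}{2K}}\le42\sqrt{\frac{SAT^5\iota}{cK}},
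\]
since $24(e-1)+1/\sqrt2<42$. \done

\end{document}
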